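# Optimal generalization bounds given that training has succeeded

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how well a class of VC dimension $d$ can be learned from $m$ noisy examples, conditionally on the event that the examples can be fitted with at most $k$ errors. The bounds do not depend on the probability of this event, which may be exponentially small. For the hardest classes, perceptrons among them, the optimal excess error is of order $(\sqrt{kd}+d\ln(em/d))/m$, and for $k=0$ it is asymptotic to $(d/m)\ln(m/d)$.

## 1. Introduction

Vapnik's theorem on relative deviations [16] bounds the probability that an algorithm reaches a small training error and still has a large global error. Someone who has seen training succeed needs a different number, the probability of a large global error *given* the success (cf. [17]). Hole [10, corollary 2] bounds this by dividing by the probability $\Omega$ of success. With noisy data, $\Omega$ is unknown and may be exponentially small in the sample length $m$. If $E^*$ is the least global error in the class and success means zero training error, Hole's bound is asymptotically void for global errors below $4E^*$. The optimal unconditional bound, due to Mathiasen, Qian and Zhivotovskiy [13], meets the same obstacle. After division by $\Omega$ it contains the term $\ln(1/\Omega)/m$, which need not tend to zero.

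We show that $\Omega$ can be eliminated. Let the class have VC dimension $d$ and growth function $\Delta$, and condition on the event that some member makes at most $k$ training errors. Theorem 1 gives one algorithm whose conditional excess error is
$$O\left(\frac{\sqrt{kd}+\ln\Delta(m)}{m}\right)$$
for every $k$ and every distribution. Theorem 2 treats arbitrary algorithms and the general learning criteria of [10]. There $\Omega$ is replaced by the probability that the algorithm finds a fit when one exists.

Theorem 4 shows that the rate above is optimal for perceptrons, and gives the exact leading constant for $k=0$. Without conditioning, $\ln\Delta(m)$ can always be replaced by $d$ [13]. With conditioning, theorem 3 shows that it is necessary for every class and every algorithm, up to a factor $\ln d$. We have not been able to decide whether this last factor can be removed.

A conditional probability is here a quotient of two exponentially small numbers, whose exponents must cancel. Ordinary symmetrization loses a constant factor in the exponent (longer ghost samples reduce the loss [3]), so we use likelihood ratios instead. Our algorithm is built on the leave-one-out rule of [13]. Averaging such a rule over initial segments of the sample, and analysing it by a backward and a forward martingale, are ideas from [1] and [13]. Conditioning on rare events is treated asymptotically, for a fixed distribution, in [4]. The conditional certificates of [2] require information about the law of the statistic conditioned on.

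## 2. Notation

The letters $C,c$ stand for positive absolute constants which may change from line to line. We write $t_+=\max(t,0)$, and $\chi$ for the indicator function of $(0,\infty)$. Any factor with exponent $0$ equals $1$.

For a class $H$ of $\{0,1\}$-valued functions, $\Delta_H(n)$ is the largest number of distinct restrictions of $H$ to at most $n$ points. Clearly $\Delta_H(n+n')\le\Delta_H(n)\Delta_H(n')$. If $H$ has VC dimension $d\ge1$, then $\Delta_H(n)\le(en/d)^d$ for $n\ge d$ (Sauer's lemma [14]).

For $W$ binomial $(m,p)$, put $B(m,p,k)=\Pr(W\le k)$. We use that $B(m,p,k)\ge1/2$ for integers $k\ge mp$ [12]. Function classes are taken to be countable, and all maps measurable.

## 3. Basic results

Let $X=Y\times\{0,1\}$, and let $P$ be any probability measure on $X$. Let $F$ be a class of functions $Y\to\{0,1\}$ with VC dimension $d$, where $1\le d\le m$, and write $\Delta=\Delta_F$. Note that $\ln\Delta(m)\ge d\ln2$.

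A *hypothesis* is a function $g:Y\to[0,1]$, read as the rule which answers $1$ with probability $g(y)$. Put
$$\ell_g(y,z)=|g(y)-z|,\qquad E(g)=\int\ell_g\,dP,\qquad E^*=\inf_{f\in F}E(f).$$
For a sample $x$ of any length, let
$$M(x)=\min_{f\in F}\sum_i\ell_f(x_i),$$
and let $f_x$ be the first minimizer in a fixed enumeration of $F$. For $k\in\{0,\dots,m\}$, put
$$\Omega(k)=P^m\{M(x)\le k\}.$$
Since $\Omega(k)\ge B(m,E(f),k)$ for each $f\in F$, we have $\Omega(k)\ge B(m,E^*,k)$.

We need the following result [13, section 3.1]. There is a rule assigning a hypothesis $\phi(x)$ to each finite sample $x$, independently of its order, such that for all $n\ge1$ and $x\in X^n$
$$\sum_{i=1}^n\ell_{\phi(x^{-i})}(x_i)\le M(x)+120\sqrt{dM(x)}+7202\,d. \tag{1}$$
Here $x^{-i}$ is $x$ with $x_i$ deleted.

For $x\in X^m$, put $g_i=\phi(x_1,\dots,x_{i-1})$. Let $\kappa(k)$ be the least of the numbers $2d,4d,8d,\dots$ which is $\ge k$, and let
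$$I(k)=\{i\mid md/\kappa(k)<i\le m\}.$$
Then $\kappa(k)\le2k+2d$ and $\operatorname{card}I(k)\ge m/2$. Our algorithm is
$$\lambda^*_x=\frac1{\operatorname{card}I(M(x))}\sum_{i\in I(M(x))}g_i .$$

**Lemma 1.** *Let $\Omega(k)>0$ and $u\ge1$. Given $M(x)\le k$, with probability at least $1-2e^{-u}$ we have*
$$\sum_{i\in I(k)}\bigl(\ell_{g_i}(x_i)-\ell_{f_x}(x_i)\bigr)\le D,\qquad\text{where } D=C\bigl(\sqrt{k(d+u)}+d+u\bigr).$$

In the next lemma, $(X,P)$ may be any probability space.

**Lemma 2.** *Let $H$ be a class of functions $X\to\{0,1\}$, and let $a_0>0$. For $1\le i\le m$ and $b\in\{0,1\}$, let $w_i(x_1,\dots,x_i,b)\in[0,1]$ and $a_i=a_i(x_1,\dots,x_{i-1})\in[a_0,1]$. Assume that*
$$\int w_i(x_1,\dots,x_i,h(x_i))\,dP(x_i)\le a_i\qquad\text{for all } h\in H .$$
*Then*
$$\int\sup_{h\in H}\prod_{i=1}^m\frac{w_i(x_1,\dots,x_i,h(x_i))}{a_i}\;dP^m\le2\Delta_H(\lfloor2m/a_0\rfloor).$$

For $p\in[0,1)$ and $s\in[0,1]$, put $p[s]=(1-s)p/(1-sp)$. This is nonincreasing in $s$. With $t=k/m$, let
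$$s(p)=\frac{p-t}{p(1-t)}\quad\text{if }p>t,\qquad s(p)=0\quad\text{otherwise}.$$
Then $p[s(p)]=\min(p,t)$.

**Lemma 3.** *Let $p<1$ and $a=1-sp$.*

*(i) If $s<1$ and $mp[s]\le k$, then $B(m,p,k)\ge\frac14a^m(1-s)^{2\sqrt k-mp[s]}$.*

*(ii) If $mp[s]=k$, then $(1-s)^kB(m,p,k)\ge a^m/(6\sqrt k+2)$.*

Appendices 1–3 contain the proofs. We now state the main upper bound.

**Theorem 1.** *Let $P$ and $k$ be such that $\Omega(k)>0$, let $\delta\in(0,1)$, and put $\tau=\min(k/m,E^*)$. Given $M(x)\le k$, with probability at least $1-\delta$ we have*
$$E(\lambda_x^*)\le E^*+C\left(\sqrt{\frac{\tau(d+\ln(1/\delta))}{m}}+\frac{\ln\Delta(m)+\ln(1/\delta)}{m}\right).$$

**Proof.** Put $p=E^*$. We may assume $p<1$. We first show that for all $k$ and $u\ge1$, outside an event of probability at most $3e^{-u}\Omega(k)$, the condition $M(x)\le k$ implies
$$\Sigma:=\sum_{i\in I(k)}(E(g_i)-p)\le C\Bigl(\sqrt{k(d+u)}+\ln\Delta(m)+u+(k-mp)_+\Bigr). \tag{2}$$
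This is trivial if $\Omega(k)=0$. Write $I=I(k)$ and $\Omega=\Omega(k)$. Discarding an event of probability at most $2e^{-u}\Omega$, we consider samples with $M(x)\le k$ for which the inequality of lemma 1 holds.

*Case 1: $s(p)\le1/2$.* Then $mp\le2k$. Put
$$s_1=\min(1/2,\sqrt{u/k}),\qquad s=\max(s(p),s_1),\qquad a=1-sp,$$
where $s_1=1/2$ if $k=0$. Since $mp[s_1]\ge(1-s_1)mp\ge mp-2\sqrt{ku}$, we have
$$0\le k-mp[s]\le(k-mp)_++2\sqrt{ku}. \tag{3}$$
As $g_i$ depends only on $x_1,\dots,x_{i-1}$, the product
$$\Lambda=\prod_{i\in I}\frac{1-s\ell_{g_i}(x_i)}{1-sE(g_i)}$$
has mean $1$ under $P^m$. So $\Lambda\Omega\le e^u$ outside an event of probability at most $e^{-u}\Omega$.

Now $1-s\ell\ge(1-s)^\ell$ for $\ell\in[0,1]$, and $1-sE(g_i)\le a\exp(-s(E(g_i)-p)/a)$. Hence
$$\Lambda\ge(1-s)^{k+D}a^{-\operatorname{card}I}e^{s\Sigma/a}.$$
Put $m_0=m-\operatorname{card}I$. By lemma 3(i), the inequality $\Lambda\Omega\le e^u$ gives
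$$\frac{s\Sigma}{a}\le u+\ln4+m_0\ln\frac1{1-sp}+\bigl(D+2\sqrt k+k-mp[s]\bigr)\ln\frac1{1-s}.$$
We have $m_0p\le2dk/\kappa(k)\le2d$, and $-\ln(1-v)\le2v$ on $[0,1/2]$. Therefore
$$\Sigma\le\frac{u+\ln4}{s_1}+4d+2\bigl(D+2\sqrt k+k-mp[s]\bigr),$$
and (2) follows from (3).

*Case 2: $s(p)>1/2$.* Put $s=s(p)$ and $a=1-sp$. We apply lemma 2 to $H=\{\ell_f\mid f\in F\}$, whose growth function is $\Delta$. For $i\notin I$, take $w_i=1-sb$ and $a_i=a$. For $i\in I$, take
$$w_i=1-(s-\tfrac12)b-\tfrac12\ell_{g_i}(x_i),\qquad a_i=a-\tfrac12(E(g_i)-p).$$
The integral condition holds because $E(f)\ge p$ for all $f\in F$. Also $a/2\le a_i\le1$, since $1-p\le a$ and $s>1/2$.

Let $\Lambda$ be the supremum in lemma 2. Its mean is at most $2\Delta(\lfloor4m/a\rfloor)\le2\Delta(m)^{5/a}$. So outside an event of probability at most $e^{-u}\Omega$,
$$\Lambda\Omega\le2e^u\Delta(m)^{5/a}.$$

For $i\in I$ we have $w_i\ge(1-s)^b2^{\,b-\ell}$, where $\ell=\ell_{g_i}(x_i)$. Indeed, this holds at $\ell=0$ and $\ell=1$, the left side is affine in $\ell$, and the right side is convex. Taking $f=f_x$ in the supremum, we obtain
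$$\Lambda\ge(1-s)^k2^{-D}a^{-m}e^{\Sigma/(2a)}.$$
By lemma 3(ii),
$$\Sigma\le2\bigl(u+\ln(12\sqrt k+4)+D\bigr)+10\ln\Delta(m).$$
This proves (2).

To deduce the theorem, put $u=\ln(6/\delta)$ and
$$k_0=\min\bigl(k,\lceil mp+\sqrt{2mpu}+u\rceil\bigr).$$
If $k_0<k$, Bernstein's inequality gives
$$P^m\{M>k_0\mid M\le k\}\le1-\Omega(k_0)\le1-B(m,p,k_0)\le e^{-u}.$$
In all cases,
$$k_0\le2m\tau+3u,\qquad(k_0-mp)_+\le\sqrt{2k_0u}+2u. \tag{4}$$

Write $\kappa(k_0)=2^Jd$, and put $k_j=2^{J-j}d$ for $1\le j<J$. If $M(x)\le k_0$, there is a $j\in\{0,\dots,J-1\}$ with $M(x)\le k_j$ and $I(M(x))=I(k_j)$. Apply (2) to each pair $(k_j,u+j)$. Since $k_j\le k$, the exceptional events have total probability at most
$$\sum_j3e^{-u-j}\Omega(k)\le5e^{-u}\Omega(k).$$
For $j\ge1$ we have $k_j\le2^{1-j}k_0$ and $2^j\le k_0$. Thus $jk_j\le k_0$ and $j\le2\sqrt{k_0}$, so by (4) each right hand side obtained from (2) is at most
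$$C\bigl(\sqrt{m\tau(d+u)}+\ln\Delta(m)+u\bigr).$$
The total conditional probability of failure is at most $6e^{-u}=\delta$. Division by $\operatorname{card}I(M(x))\ge m/2$ completes the proof. ■

**Remark.** In general, an algorithm satisfying theorem 1 cannot take its values in $F$, even for $k=m$ [7]. Nor can the condition $M\le k$ be replaced by $M=k$. To see this, let $Y$ be one point, let $F$ contain both functions, and let $m=2k$. Given $M=k$, the law of the sample does not depend on $P$, so nothing can be learned.

**Corollary 1 (Selection on training error).** *Suppose that the sample has density $\psi(M(x))$ with respect to $P^m$, where $\psi$ is nonincreasing. Then the inequality of theorem 1, with $\tau=E^*$, holds with probability at least $1-\delta$.*

**Proof.** With $\psi(m+1)=0$, the number $\psi(M)$ is the sum of $\psi(k)-\psi(k+1)$ over $M\le k\le m$. So the law of the sample is a mixture of the conditional laws in theorem 1. The algorithm $\lambda^*$ is the same for all of them. ■

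For example, one may draw $N$ independent samples and keep the one which $F$ fits best, breaking ties at random. The resulting bound does not depend on $N$.

## 4. Applications to learning

In this section we use the general setting of [10]. Let $(X,P)$ be any probability space and $F$ any class. A *criterion* $\theta$ assigns to each $f\in F$ the set $\theta(f)\subseteq X$ on which $f$ is acceptable. Let $\ell_f$ be the indicator of its complement, and let $\Delta$ be the growth function of $\{\ell_f\mid f\in F\}$. Define $E(f)$, $E^*$, $M$ and $\Omega(k)$ as before, and put $E(f,x)=\frac1m\sum_i\ell_f(x_i)$.

An algorithm is a map $(x,\sigma)\mapsto\lambda_x^\sigma$ from $X^m\times S$ to $F$. The space $X^m\times S$ carries a probability measure $\nu$ with marginal $P^m$. With $t=k/m$, put
$$\rho=\nu\{E(\lambda_x^\sigma,x)\le t\mid M(x)\le k\}.$$
Thus $\rho$ is the probability that the algorithm finds a fit, given that there is one.

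**Theorem 2.** *Assume that $\Omega(k)>0$, $\rho>0$ and $\max(t,E^*)\le\alpha<\epsilon<1$. Then*
$$\nu\Bigl\{E(\lambda_x^\sigma)\ge\epsilon\Bigm|E(\lambda_x^\sigma,x)\le t\Bigr\}\le\frac{12\sqrt k+4}{\rho}\,\Delta\Bigl(\Bigl\lfloor\frac{2m}{1-\epsilon}\Bigr\rfloor\Bigr)\Bigl(\frac\epsilon\alpha\Bigr)^k\Bigl(\frac{1-\epsilon}{1-\alpha}\Bigr)^{m-k}.$$
*The product of the last two factors is at most $e^{-m(\epsilon-\alpha)^2/(2\epsilon)}$.*

**Proof.** For $t\le p<1$, put
$$\Gamma(p)=\frac{(1-s(p)p)^m}{(1-s(p))^k}=\Bigl(\frac pt\Bigr)^k\Bigl(\frac{1-p}{1-t}\Bigr)^{m-k}.$$
Apply lemma 2 to $\{\ell_f\mid E(f)\ge\epsilon\}$, with $w_i=1-s(\epsilon)b$ and $a_i=1-s(\epsilon)\epsilon\ge1-\epsilon$. If one of these $f$ makes at most $k$ errors, the supremum is at least $1/\Gamma(\epsilon)$. By Markov's inequality, this happens with probability at most $2\Delta(\lfloor2m/(1-\epsilon)\rfloor)\Gamma(\epsilon)$.

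By lemma 3(ii), the conditioning event has probability
$$\rho\,\Omega(k)\ge\rho B(m,\alpha,k)\ge\frac{\rho\,\Gamma(\alpha)}{6\sqrt k+2}.$$
Dividing gives the first assertion. The second follows by integrating
$$-\frac{d}{dp}\ln\Gamma(p)=\frac{m(p-t)}{p(1-p)}\ge\frac{m(p-\alpha)}{\epsilon}$$
over $\alpha<p<\epsilon$. ■

**Corollary 2.** *Let $\{\ell_f\mid f\in F\}$ have VC dimension $d$, where $1\le d<m$, and let $\Omega(0)>0$. Assume that $\lambda$ reaches zero training error whenever this is possible. Given that it does so, the expectation of $E(\lambda_x^\sigma)-E^*$ is at most*
$$\frac{d\,(\ln(m/d)+5)}{m-d}.$$

**Proof.** Put $b=1-E^*$. The excess is at most $b$, and we may assume $b>0$. For $0<v<b$, take $k=0$, $\alpha=E^*$ and $\epsilon=E^*+v$ in theorem 2. By Sauer's lemma, the excess is $\ge v$ with conditional probability at most
$$K(1-v/b)^{m-d}\le Ke^{-(m-d)v/b},\qquad\text{where }K=4\Bigl(\frac{2em}{db}\Bigr)^d.$$
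Integrating the minimum of this bound and $1$ gives at most $b(\ln K+1)/(m-d)$. Now use $b\le1$ and $b\ln(1/b)\le1/e$. ■

The meaning of these results depends on how $E^*$ compares with $t$.

*Situation 1: $E^*\le t$.* This includes noiseless learning of a target in $F$. Here $\Omega(k)\ge1/2$, so $\rho$ and the denominator in [10] differ by at most a factor of two.

*Situation 2: $E^*>t$.* For large $m$, success is now a rare accident, and the training error understates the global error. Nevertheless $\rho=1$ for any algorithm which minimizes the training error, and the function it selects is nearly the best in $F$. Corollary 2, for instance, keeps the classical noiseless rate with no assumption on the distribution. It is enough that the sample at hand has been fitted exactly.

## 5. Lower bounds

We return to the setting of section 3, and define the optimal conditional excess error
$$\mathcal R(F,m,k)=\inf_\lambda\ \sup_{P:\ \Omega(k)>0}\ \mathbf E\bigl[E(\lambda_x)-E^*\bigm|M(x)\le k\bigr].$$
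The infimum is over all maps $\lambda$ from samples to hypotheses, and $\lambda$ may depend on $k$. Independent randomization does not lower this quantity, since $E(g)$ is affine in $g$. Randomized algorithms with binary outputs attain the same value, since $g$ may be replaced by $\chi(g-\omega)$ with $\omega$ uniform on $[0,1]$.

Let $F_d$ be the class of perceptrons $y\mapsto\chi(w\cdot y-1)$ on $\mathbf R^d$, with $w\in\mathbf Q^d$. It has VC dimension $d$. Throughout this section, $2\le d\le m$ and $0\le k\le m$.

**Lemma 4.** *Every $F$ of VC dimension $d$ satisfies $\mathcal R(F,m,k)\ge c(\sqrt{kd}+d)/m$.*

**Lemma 5.** *There is an absolute constant $C_1$ with the following property. If $F$ has VC dimension $d$, $L=\ln\Delta(m)\ge C_1d\ln d$ and $k\le L^2$, then $\mathcal R(F,m,k)\ge cL/(m\ln d)$.*

**Lemma 6.** *For each $\eta\in(0,1/11)$ there is an $r_0$ such that, if $r=m/d\ge r_0$ and $k\le d\ln^2r$, then*
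$$\mathcal R(F_d,m,k)\ge(1-11\eta)\frac{\ln r}{r}.$$

The proofs are in appendices 4–6. Lemma 4 is a small modification of the classical bound [5]. Lemmas 5 and 6 exploit an effect of the conditioning: a large family of slightly inferior functions is more likely to contain a fit than the best function is to be one. The examples which would reveal the best function are then missing from the sample.

**Theorem 3.** *For every class $F$ of VC dimension $d$,*
$$c\,\frac{\sqrt{kd}+d+\ln\Delta(m)/\ln d}{m}\le\mathcal R(F,m,k)\le C\,\frac{\sqrt{kd}+\ln\Delta(m)}{m}.$$

**Proof.** Integrating the tail bound of theorem 1 gives the upper bound. If a hypothesis of lemma 5 fails, then $L/\ln d\le C(\sqrt{kd}+d)$, and lemma 4 gives the lower bound. Otherwise we average the bounds of lemmas 4 and 5. ■

**Theorem 4.** *For perceptrons,*
$$c\,\frac{\sqrt{kd}+d\ln(em/d)}{m}\le\mathcal R(F_d,m,k)\le C\,\frac{\sqrt{kd}+d\ln(em/d)}{m}.$$
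*Moreover, as $m/d\to\infty$, uniformly in $d$,*
$$\mathcal R(F_d,m,0)=(1+o(1))\frac dm\ln\frac md,$$
*and this is attained by every algorithm which returns an exact fit from $F_d$ whenever there is one. Both upper bounds hold for all classes of VC dimension $d$.*

**Proof.** The upper bounds follow from theorem 3, Sauer's lemma and corollary 2. For the first lower bound, take $\eta=1/20$ in lemma 6. If a hypothesis of that lemma fails, then $d\ln(em/d)\le C(\sqrt{kd}+d)$, and lemma 4 suffices. Otherwise we average the bounds of lemmas 4 and 6. The second lower bound is lemma 6 with $k=0$ and $\eta$ arbitrarily small. ■

## Appendix 1: Proof of lemma 1

Both $f_x$ and the conditional law of $x$ are invariant under permutations. So we may fix a sample with $M\le k$ and put it in uniformly random order. Write $I=I(k)$, $\kappa=\kappa(k)$, $\xi_i=\ell_{g_i}(x_i)$ and $\zeta_i=\ell_{f_x}(x_i)$. Put $\gamma_i=\sqrt{md/(\kappa i)}<1$ for $i\in I$, and $\gamma_i=0$ otherwise. From $\sum_{i\le m}i^{-1/2}\le2\sqrt m$ we get
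$$\sum_{i\in I}\frac d{\gamma_ii}\le2\sqrt{\kappa d},\qquad\frac1m\sum_{i=1}^m\gamma_i\le2\sqrt{d/\kappa}. \tag{5}$$

Reveal the permutation in the order $m,m-1,\dots$. Since $\phi$ ignores order, $\xi_i$ and $\zeta_i$ are known once position $i$ is revealed. Let $\bar\xi_i$ and $\bar\zeta_i$ be their conditional means just before that. The point in position $i$ is uniform among the $i$ remaining ones, and $M(x_1,\dots,x_i)\le i\bar\zeta_i$. So (1), with $120\sqrt{dM}\le\gamma_iM+3600d/\gamma_i$, gives
$$\bar\xi_i\le(1+\gamma_i)\bar\zeta_i+\frac{C_0d}{\gamma_ii}\qquad(i\in I),$$
where $C_0=10802$.

Let $0<\eta\le1/9$ and $\eta_i=\eta(1+\gamma_i+18\eta)\le4\eta$. Since $e^v\le1+v+v^2$ for $|v|\le1$, the conditional mean of $\exp(\eta\xi_i-\eta_i\zeta_i)$ is at most
$$1+(\eta+\eta^2)\bar\xi_i-(\eta_i-16\eta^2)\bar\zeta_i\le\exp\Bigl(\frac{2\eta C_0d}{\gamma_ii}\Bigr).$$
Multiply over $i\in I$, and use Markov's inequality and (5). With probability at least $1-e^{-u}$,
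$$\sum_{i\in I}(\xi_i-\zeta_i)\le\sum_{i\in I}\gamma_i\zeta_i+18\eta k+\frac u\eta+4C_0\sqrt{\kappa d}.$$

The sum $\sum\gamma_i\zeta_i$ consists of $M\le\kappa$ draws without replacement from $\gamma_1,\dots,\gamma_m$. By [9, theorem 4], its exponential moment is at most that for draws with replacement. Since $e^\gamma\le1+2\gamma$ on $[0,1]$, this moment is at most $(1+4\sqrt{d/\kappa})^\kappa\le e^{4\sqrt{\kappa d}}$. Hence the sum is at most $4\sqrt{\kappa d}+u$ with probability at least $1-e^{-u}$.

Finally take $\eta=\min(1/9,\sqrt{u/k})$, with $\eta=1/9$ if $k=0$, and recall that $\kappa\le2k+2d$. ■

## Appendix 2: Proof of lemma 2

The integral is a variant of Shtarkov's sum [15]. We bound it by a data processing argument of the kind used for maximal leakage [6].

By monotone convergence we may assume that $H$ is finite. Partition $X^m$ into sets $A_h$, $h\in H$, so that $h$ attains the supremum on $A_h$. Put $N=\lfloor2m/a_0\rfloor$. Let $\xi_1,\dots,\xi_N$ have law $P$, and let $\omega_1,\dots,\omega_N$ be uniform on $[0,1]$, all independent.

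For each $h$, scan this same list from left to right. Having accepted $x_1,\dots,x_{i-1}$, accept the next $\xi_j$ as $x_i$ if
$$\omega_j\le w_i(x_1,\dots,x_{i-1},\xi_j,h(\xi_j)).$$
Let $O_h\in X^m$ consist of the first $m$ accepted points. It is undefined if there are fewer than $m$.

Let $a_i^h\le a_i$ be the integral in the hypothesis of the lemma. The subprobability law of $O_h$ has, with respect to $P^m$, the density
$$\prod_iw_i\cdot\sum_{\substack{n_1,\dots,n_m\ge1\\ n_1+\dots+n_m\le N}}\ \prod_i(1-a_i^h)^{n_i-1}\ \ge\ \prod_i\frac{w_i}{a_i}\cdot\Pr(G_1+\dots+G_m\le N).$$
Here, for each fixed $x$, the $G_i$ are independent geometric variables with means $1/a_i\le1/a_0$. By Markov's inequality the last probability is at least $1/2$. So the integral to be estimated is at most
$$2\sum_{h\in H}\Pr(O_h\in A_h).$$

Functions which agree on $\xi_1,\dots,\xi_N$ have the same output, and the sets $A_h$ are disjoint. Hence at most $\Delta_H(N)$ of the events $O_h\in A_h$ occur at once. ■

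## Appendix 3: Proof of lemma 3

Let $W$ be binomial $(m,p[s])$. Then
$$(1-s)^j\binom mjp^j(1-p)^{m-j}=a^m\Pr(W=j). \tag{6}$$
The variance of $W$ is at most $k$, so $|W-mp[s]|\le2\sqrt k$ with probability at least $3/4$.

In (i) we also have $\Pr(W\le k)\ge1/2$. Hence the integers $j$ with $mp[s]-2\sqrt k\le j\le k$ carry probability at least $1/4$. Divide (6) by $(1-s)^j$ and sum over these $j$.

In (ii), $k$ is a mode of $W$, so $\Pr(W=k)\ge3/(4(4\sqrt k+1))\ge1/(6\sqrt k+2)$. Take $j=k$ in (6). ■

## Appendix 4: Proof of lemma 4

Let $y_0,\dots,y_n$ be shattered, where $n=d-1$. Put $\beta=\sqrt{n/\max(n,k)}$ and $w=1/(16m\beta^2)$, so that $nw\le1/16$. For $\sigma\in\{0,1\}^n$, let $P_\sigma$ give each $y_j$, $j\ge1$, mass $w$, with label $\sigma_j$ having conditional probability $(1+\beta)/2$. The remaining mass is at $(y_0,0)$. The excess error of $\lambda_x$ is at least $w\beta Z$, where
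$$Z=\sum_{j=1}^n|\lambda_x(y_j)-\sigma_j|\le n.$$

If $\sigma$ and $\sigma'$ differ in one place, the Hellinger affinity of $P_\sigma^m$ and $P_{\sigma'}^m$ is at least $(1-w\beta^2)^m\ge15/16$. So the minimum of these two measures has mass at least $\frac12(15/16)^2>2/5$. For uniform $\sigma$, the unconditional mean of $Z$ is therefore at least $n/5$.

The event $M>k$ has probability $0$ if $\beta=1$. Otherwise its probability is at most $mnw/k=1/16$, by Markov's inequality. So for some $\sigma$, the mean of $Z$ given $M\le k$ is at least $n/5-n/16\ge n/8$. Thus
$$\mathcal R(F,m,k)\ge\frac{w\beta n}{8}=\frac{\max(n,\sqrt{nk})}{128m}.\quad\blacksquare$$

## Appendix 5: Proof of lemma 5

We begin with two facts which will also be used in appendix 6. Let $\mu$ be a finitely supported finite measure on $X$, and let $P=\mu/\mu(X)$. Write $U_f$ for the set of samples on which $f$ makes at most $k$ errors, and put $U=\bigcup_fU_f$. The law of the sample given $M\le k$ is
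$$Q=\mu^m(\,\cdot\cap U)/\mu^m(U).$$
If $f$ is correct on a set of $\mu$-mass $A(f)$ and wrong on a set of mass $A'(f)$, then
$$\mu^m(U_f)=\sum_{i\le k}\binom miA'(f)^iA(f)^{m-i}. \tag{7}$$

Suppose that $k\le m/2$, and that $f'$ errs on a fraction $q$ of the mass on which $f$ is correct. Given $U_f$ and the positions of the errors of $f$, at least $m/2$ points are independent draws from that mass. Chernoff's method, with $1-e^{-s}\ge s/2$, gives
$$\mu^m(U_f\cap U_{f'})\le e^{sk-smq/4}\mu^m(U_f)\qquad(0<s\le1). \tag{8}$$

*Choice of inputs.* If $C_1$ is large, then $L$ is large and $d\ln L\le L/20$. Sauer's lemma then gives $em\ge L^{20}$. Put $n=\lfloor m/L^3\rfloor$.

A set $V\subseteq\{0,1\}^i$ of VC dimension at most $d$ spans at most $d\operatorname{card}V$ edges of the cube [8]. Deleting the coordinate with the fewest edges shows that $\Delta(i-1)\ge(1-d/i)\Delta(i)$. Hence
$$\frac{\Delta(m)}{\Delta(n)}\le\binom md\Big/\binom nd\le(em/n)^d\le L^{4d}\le e^{L/2}.$$
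So there is a set $Y_0$ of at most $n$ inputs for which $V=F|_{Y_0}$ has between $e^{L/2}$ and $e^L$ elements.

By [11], a finite class of VC dimension at most $d$ has a member which is distinguished from all other members by its values on at most $40d^2$ points. Choose such a $v^*\in V$ and such a set $T\subseteq Y_0$. Put $J=\operatorname{card}T$ and $\|g\|=\sum_{y\in T}|g(y)|$.

Let $N(j)$ count the $v\in V$ with $\|v-v^*\|\le j$. Then $N(1/2)=1$ and $N(J)\ge e^{L/2}$. At most $\log_2J+2\le14\ln d$ doublings take $1/2$ to a number $\ge J$. So for some $j\ge1/2$,
$$N(2j)\ge e^KN(j),\qquad\text{where }K=\frac L{28\ln d}\ge4. \tag{9}$$

*Choice of measures.* Put $\beta=K/(4jm)\le L/m$ and $\gamma=9L/m$. Define $\mu$ as the sum of the following masses:

- $1/\operatorname{card}Y_0$ on each point of $Y_0\times\{0,1\}$;
- $1/J$ on each point of $T\times\{0,1\}$;
- $\beta$ on $(y,v^*(y))$ for each $y\in T$.

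For each pattern $\pi\in V|_T$, obtain $\mu_\pi$ from $\mu$ by removing mass $\gamma$ from $(y,1-\pi(y))$ for every $y\in T$. Let $Q$ and $Q_\pi$ be the corresponding conditional laws.

Since $em\ge L^{20}$, we have $(k+1)J\gamma\le1/2$ and $k\le m/16$. For each of these measures the total mass is at most $5$, and $A(v),A'(v)\in[1,3]$. If $b=A(v)-A(v')\ge0$, termwise comparison in (7) gives
$$e^{-mb}\le\frac{\mu^m(U_{v'})}{\mu^m(U_v)}\le(1-b/3)^{m-k}(1+b)^k\le e^{-mb/4}, \tag{10}$$
and likewise for $\mu_\pi$.

*Under $Q$, the fits are usually far from $v^*$.* For $v\ne v'$, we may use (8) with $s=1$ and $q\ge1/(3n)$. The factor there is at most $e^{L^2-L^3/12}\le e^{-L}/2$. So at least half the mass of each $U_v$ lies in no other $U_{v'}$, and
$$\sum_vQ(U_v)\le2. \tag{11}$$
Under $\mu$ we have $A(v^*)-A(v)=\beta\|v-v^*\|$. Thus (10) and (11) give $N(2j)e^{-K/2}Q(U_{v^*})\le2$. By (9) and (10),
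$$\sum_{\|v-v^*\|\le j}Q(U_v)\le N(j)Q(U_{v^*})\le2e^{-K/2}\le\tfrac12. \tag{12}$$

*A good algorithm must follow the fit.* Let $U^\pi$ be the union of the $U_v$ with $v|_T=\pi$. Under $\mu_\pi$, if $v|_T=\pi\ne v'|_T$, then $A(v)-A(v')\ge\gamma-\beta\ge8L/m$. So (10) gives
$$\mu_\pi^m(U)\le2\mu_\pi^m(U^\pi)\le2\mu^m(U^\pi).$$
A sample $x\in U^\pi$ contains at most $k$ points whose mass was reduced. Hence $\mu_\pi^m(x)\ge(1-J\gamma)^k\mu^m(x)\ge\mu^m(x)/2$, and therefore
$$Q(x)\le4Q(U^\pi)Q_\pi(x)\qquad(x\in U^\pi). \tag{13}$$

Let $\lambda$ have conditional expected excess error at most $R$ for all $P$. The excess error of a hypothesis $g$ is at least $\beta\|g-v^*\|/5$ under $\mu$, and at least $\beta\|g-\pi\|/5$ under $\mu_\pi$. So
$$\mathbf E_Q\|\lambda_x-v^*\|\le5R/\beta,\qquad\mathbf E_{Q_\pi}\|\lambda_x-\pi\|\le5R/\beta.$$
For $x\in U$, choose $v_x$ with $x\in U_{v_x}$. By (11) and (13), $\mathbf E_Q\|\lambda_x-v_x\|\le40R/\beta$. Together with (12), this yields
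$$j/2\le\mathbf E_Q\|v_x-v^*\|\le45R/\beta.$$
Thus $R\ge K/(360m)$. ■

## Appendix 6: Proof of lemma 6

All estimates below hold when $r$ is large in terms of $\eta$ alone. Put
$$s=\frac d{k+d},\qquad n=\Bigl\lfloor\frac{\eta sr}8\Bigr\rfloor,\qquad\beta=(1-2\eta)\frac{\ln r}r.$$
Then $n\ge r^{1-\eta}$ and $k\le m/2$. Also $k\beta/d\le(\ln r)^3/r$, which tends to $0$.

Let $y_{j,i}=(i+1)e_j$ for $1\le j\le d$ and $0\le i\le n$, where $e_j$ is the $j$th unit vector. Every perceptron in $F_d$ vanishes at the origin. The restrictions to the points $y_{j,i}$ correspond to the vectors $h\in\{0,\dots,n+1\}^d$, the value at $y_{j,i}$ being $1$ exactly when $i\ge h_j$.

For $\sigma\in\{1,-2/\eta\}^d$, define $\mu_\sigma$ by the following masses:

- $1$ on the origin with label $0$;
- $\eta/d$ on $(y_{j,0},0)$, and $(\eta+\sigma_j\beta)/d$ on $(y_{j,0},1)$;
- $\eta/(dn)$ on each $(y_{j,i},z)$ with $i\ge1$ and $z\in\{0,1\}$.

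The total mass is at most $1+5\eta$. Let $Q_\sigma$ be the conditional law.

*Fits rarely have many zero entries.* Let $H_0$ consist of the $(n+1)^d$ vectors with no zero entry. They all have $A(h)=1+2\eta$, so by (7) they have a common value $\omega$ of $\mu_\sigma^m(U_h)$. For $h,h'\in H_0$, (8) applies with $q\ge\eta\|h-h'\|_1/(2dn)$. Hence
$$\sum_{h'\in H_0}\mu_\sigma^m(U_h\cap U_{h'})\le\omega\sum_{h'\in H_0}e^{d-\|h-h'\|_1}\le6^d\omega.$$
By the Cauchy–Schwarz inequality, $\mu_\sigma^m(U)\ge(n+1)^d\omega/6^d$.

If $h$ has exactly $l$ zero entries, then $A(h)\le1+2\eta+l\beta/d$. All values of $A'$ lie between $2\eta-2\beta/\eta$ and $2\eta+\beta$. So (7) gives
$$\mu_\sigma^m(U_h)\le e^{l\beta r}\Bigl(\frac{2\eta+\beta}{2\eta-2\beta/\eta}\Bigr)^k\omega\le2^dr^{(1-2\eta)l}\omega.$$
There are $\binom dl(n+1)^{d-l}$ such vectors. Consequently the $Q_\sigma$-probability that some $h$ with at least $\eta d$ zero entries makes at most $k$ errors is at most
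$$12^d\sum_{l\ge\eta d}\binom dlr^{-\eta l}\le(24r^{-\eta^2})^d\le\eta.$$

*The sample reveals little about $\sigma$.* Let $G_j$ be the event that $(y_{j,0},1)$ occurs at most $k/(\eta d)$ times. If $h_j\ne0$, each such occurrence is an error of $h$. So if $x\in U_h$ and $h$ has fewer than $\eta d$ zero entries, at most $2\eta d$ of the events $G_j$ fail. It follows that
$$\sum_j\bigl(1-Q_\sigma(G_j)\bigr)\le3\eta d. \tag{14}$$

Suppose that $\sigma_j=1$, and obtain $\sigma'$ by changing this entry. Then $\mu_{\sigma'}\le\mu_\sigma$, so for $x\in G_j$
$$Q_{\sigma'}(x)\ge\Bigl(\frac{\eta-2\beta/\eta}{\eta+\beta}\Bigr)^{k/(\eta d)}Q_\sigma(x)\ge\tfrac12Q_\sigma(x). \tag{15}$$

*Conclusion.* Some perceptron chooses a most probable label at every input. Hence the excess error of $\lambda_x$ is at least
$$\frac\beta{(1+5\eta)d}\sum_jZ_j,\qquad\text{where }Z_j=\begin{cases}1-\lambda_x(y_{j,0})&\text{if }\sigma_j=1,\\(2/\eta)\,\lambda_x(y_{j,0})&\text{otherwise.}\end{cases}$$
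Choose the $\sigma_j$ independently, equal to $1$ with probability $1-\eta$, and then draw $x$ from $Q_\sigma$. Given the entries other than the $j$th, the mean of $Z_j$ is
$$(1-\eta)\mathbf E_{Q_\sigma}\bigl[1-\lambda_x(y_{j,0})\bigr]+2\,\mathbf E_{Q_{\sigma'}}\bigl[\lambda_x(y_{j,0})\bigr]\ge(1-\eta)Q_\sigma(G_j),$$
with $\sigma$ and $\sigma'$ as in (15). So the mean of $\sum_jZ_j$ is at least the mean of $\sum_{j:\sigma_j=1}Q_\sigma(G_j)$. By (14), this is at least $(1-4\eta)d$. Therefore
$$\mathcal R(F_d,m,k)\ge\frac{(1-4\eta)(1-2\eta)}{1+5\eta}\cdot\frac{\ln r}r\ge(1-11\eta)\frac{\ln r}r.\quad\blacksquare$$
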